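\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ep}{\epsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\De}{D^{\rm eff}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Slow, weak plasticity of either polarity can suppress the wandering of bumps in stochastic neural fields on a ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
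Bumps of neural activity store continuous variables, and noise degrades these memories by making bumps wander. Asymptotic theories and simulations support a \emph{polarity rule}: facilitation of excitatory synapses and depression of inhibitory synapses slow the wandering, while the other two forms of plasticity speed it up. We prove that this rule fails for slow plasticity. We consider a linearly stable bump in an excitatory/inhibitory neural field on a ring, with smooth kernels, Heaviside firing rates, noise of variance $\ep\to0$, and plasticity of amplitude $\mc O(\ep)$. Suppose the shortest plasticity time constant satisfies $\ep^{-1}\ll\tau\lesssim\ep^{-6/5}$, and diffusion is measured over times $\tau\log^2(\ep\tau)\ll t\ll\ep\tau^2$. Then no combination of the four mechanisms increases the diffusion coefficient at leading order. Each of the four, acting alone on a population whose active region is not exactly half the ring, decreases it above an explicit threshold strength. The threshold is sharp for initially rested synapses. If the active region is an irrational fraction of the ring, the decrease is exponential in the strength. Depression has this effect because the blurred plasticity profile develops peaks and troughs, which trap the bump that created them. At fixed $\ep\tau$ we also compute the first correction to the diffusion coefficient. It obeys the polarity rule for small $\ep\tau$, but at any given $\ep\tau$ it has the opposite sign in some networks with broad excitatory-to-inhibitory projections.
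\end{abstract}

\noindent\textbf{Key words.} neural fields, synaptic plasticity, bump attractor, effective diffusion, self-interacting diffusion, averaging

\smallskip
\noindent\textbf{AMS subject classifications.} 92C20, 60H15, 60K35, 35B36

\section{Introduction}
To remember an angle or a location, the brain must hold a continuous quantity steady in the presence of noise. In delayed response tasks, prefrontal neurons tuned to the cued location remain active after the cue disappears \cite{Funahashi}, forming a \emph{bump} of activity. The bump moves randomly during the delay, and its displacement predicts the error in the subject's report \cite{Wimmer}. Its diffusion coefficient is therefore a basic measure of the quality of this kind of memory.

Neural field models explain both the persistence and the wandering. Local excitation and broader inhibition sustain a bump \cite{Amari}, and translation symmetry leaves its position free to diffuse \cite{Compte,KE}. The diffusion coefficient has been computed for separate excitatory (E) and inhibitory (I) populations \cite{CK22} and for several interneuron types \cite{ACH}. It can be lowered by building a periodic heterogeneity into the connectivity \cite{KED}.

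Synapses also change with use. Facilitation strengthens the outgoing synapses of active neurons and depression weakens them \cite{TPM}, so a bump leaves a trace that acts back on it. Facilitation of E synapses holds bumps in place, whereas depression makes them more mobile \cite{Itskov,Fung,K18,Seeholzer}. Astrocytic transport of synaptic resources has been proposed as a way to restore stability \cite{Palmer}. Cihak and Kilpatrick \cite{CK} studied all four mechanisms in an E/I field. They found that facilitation on E and depression on I reduce wandering, while depression on E and facilitation on I increase it. We call this the \emph{polarity rule}. They also observed that wandering \emph{blurs} the plasticity profiles, and they modeled the blur by a prescribed Gaussian kernel.

Here we determine the blur from the dynamics, and find that it can overturn the rule. We work on a ring, with smooth kernels, Heaviside firing rates, a linearly stable bump, and weak noise and plasticity. The polarity rule holds when the bump diffuses only a short distance in one plasticity time (Theorem~\ref{thm:weak}). Our main result, Theorem~\ref{thm:slow}, treats the opposite limit, for the range of time constants and observation times in Eq.~\eqref{eq:slow}. In that limit plasticity never increases diffusion at leading order. Moreover, each of the four mechanisms, acting alone with strength $|\lambda|$ above an explicit threshold $\lambda_c$, multiplies the diffusion coefficient by at most $\lambda_c/|\lambda|$. The only excluded case is an active region of exactly half the ring. When the active region is an irrational fraction of the ring, the factor is exponentially small in $|\lambda|$. In particular, depression on E, which pushes the bump away from its recent positions, can almost stop it from wandering.

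The reason is that a bump writes its trace with one spatial profile and responds to it with another. The resulting interaction kernel has Fourier coefficients of both signs, so some wavelength is amplified whatever the polarity. The same Fourier criterion governs clustering in fluids of soft repulsive particles \cite{Likos}.

The closest mathematical work is the theory of self-interacting diffusions of Bena\"im, Ledoux, and Raimond \cite{BLR,BR}. There a particle interacts with its whole past through a smooth kernel. The self-consistent Gibbs equation, its free energy, and the Fourier condition for instability of the uniform state all come from those papers. They study limits of the occupation measure, whereas we study the diffusion coefficient of a neural field bump whose memory fades. Our main new estimates show that \emph{every} stable self-consistent profile obstructs diffusion, with no need to classify these profiles. A Langevin equation with a slowly changing synaptic potential was derived formally in \cite{K18,CK}. We justify it with an asymptotic phase, following Katzenberger \cite{Katz}. See \cite{MB,AM} for rigorous phase reductions of neural fields with smooth firing rates.

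Section~\ref{sec:model} introduces the model. Section~\ref{sec:det} computes how a bump responds to changes in synaptic efficacy. Section~\ref{sec:stoch} reduces the stochastic field to equations for the bump position and its traces, and then treats weak and slow plasticity in turn. The reduction is proved in Appendix~\ref{app}.

\section{The Model}\label{sec:model}
We use the E/I model of \cite{CK}, posed on the ring $\T=\mathbb R/2\pi\mathbb Z$. For $n\in\{e,i\}$,
\begin{subequations}\label{eq:model}
\begin{align}
\tau_n\,du_n&=\Big[-u_n+\sum_{m=e,i}\mc S^m w_{nm}*\big((1+q_m)r_mH(u_m-\theta_m)\big)\Big]dt+\sqrt\ep\,\sigma_n(u_n)\,dW_n,\\
\tau_{qn}\partial_tq_n&=-q_n+\beta_n(q_{n0}-q_n)H(u_n-\theta_n),\\
\tau_{rn}\partial_tr_n&=1-r_n-\alpha_nr_n(1+q_n)H(u_n-\theta_n).
\end{align}
\end{subequations}
Here $u_n$ is synaptic input, $q_n$ describes facilitation, and $r_n$ describes depression. The function $H$ is the Heaviside step, $*$ is convolution on $\T$, and $\mc S^e=1$, $\mc S^i=-1$. We take the kernels $w_{nm}$ to be even and smooth, and the noise amplitudes $\sigma_n$ to be smooth. (The choices in \cite{CK} are exponential kernels and $\sigma_n(u)=\sqrt{|u|}$.) The $W_n$ are independent Wiener processes with smooth spatial covariances $C_n(x-y)$, and integrals are in the It\^o sense.

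Weak noise moves a bump across the ring in a time of order $1/\ep$. Plasticity competes with noise on this timescale when its amplitude is of order $\ep$, so we set
\[
\beta_n=\ep\bar\beta_n,\qquad\alpha_n=\ep\bar\alpha_n,
\]
with $\bar\beta_n,\bar\alpha_n,q_{n0}\ge0$ fixed. The four \emph{mechanisms} are labeled $j\in\{qe,qi,re,ri\}$. Mechanism $j$ acts on population $n(j)$, has time constant $\tau_j$, and has signed strength
\[
\lambda_{qn}=\bar\beta_nq_{n0}\ge0,\qquad\lambda_{rn}=-\bar\alpha_n\le0.
\]
A mechanism with $\lambda_j=0$ is deleted by setting $q_n\equiv0$ or $r_n\equiv1$. The others are called \emph{active}.

Let $U=(U_e,U_i)$ be the stationary bump described in the next section. Write $U_X=U(\cdot-X)$ and $\mc M=\{U_X:X\in\T\}$, and let $\mc H$ be the Sobolev space $H^6(\T)^2$. Initial data are deterministic and satisfy
\[
\|u(0)-U\|_{\mc H}+\|q_n(0)\|_\infty+\|r_n(0)-1\|_\infty=\mc O(\ep).
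\]
They are \emph{rested} if $q_n(0)\equiv0$ and $r_n(0)\equiv1$.

Let $\zeta$ be the first time at which $\dist_{\mc H}(u,\mc M)=\ep^{2/5}$. We will see that $\zeta$ exceeds any power of $1/\ep$ with overwhelming probability. Let $\Delta(t)$ be the midpoint of the active region of the E population, lifted continuously to $\mathbb R$ and frozen at time $\zeta$. We measure wandering by
\begin{equation}\label{eq:Deff}
\De=\frac{\E\,[\Delta(t)-\Delta(0)]^2}{2\ep t}.
\end{equation}
Throughout, $c$ and $C$ denote positive constants that do not depend on $\ep$, the $\tau_j$, or time.

\section{Deterministic Analysis}\label{sec:det}

\subsection{Stationary bumps and their eigenvalues}
Without noise or plasticity, Eq.~\eqref{eq:model} has the form $\dot u=F(u)$. Let $I_n$ be the indicator function of $[-a_n,a_n]$, where $0<a_n<\pi$. The pair
\[
U_n=\sum_m\mc S^mw_{nm}*I_m
\]
is a \emph{bump} if $U_n>\theta_n$ on $(-a_n,a_n)$, $U_n<\theta_n$ outside $[-a_n,a_n]$, and $\mc G_n=-U_n'(a_n)>0$. The linearization of $F$ at $U$ is
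\[
\tau_n(\mc L\psi)_n(x)=-\psi_n(x)+\sum_m\frac{\mc S^m}{\mc G_m}\big[w_{nm}(x-a_m)\psi_m(a_m)+w_{nm}(x+a_m)\psi_m(-a_m)\big].
\]
Under $\dot\psi=\mc L\psi$, the edge variables $z_n^\pm=[\psi_n(a_n)\pm\psi_n(-a_n)]/(2\mc G_n)$ obey $\dot z^\pm=A^\pm z^\pm$, where
\[
A^\pm_{nm}=\frac1{\tau_n}\Big(\frac{\mc S^mw^\pm_{nm}}{\mc G_n}-\mathbf 1_{n=m}\Big),\qquad w^\pm_{nm}=w_{nm}(a_n-a_m)\pm w_{nm}(a_n+a_m).
\]
Since $\mc G_n=\sum_m\mc S^mw^-_{nm}$, the rows of $A^-$ sum to zero:
\[
A^-=\begin{pmatrix}b_e&-b_e\\b_i&-b_i\end{pmatrix},\qquad b_e=\frac{w^-_{ei}}{\tau_e\mc G_e},\qquad b_i=\frac{w^-_{ie}}{\tau_i\mc G_i}.
\]
Its eigenvalues are $0$ and $b_e-b_i$. Both $b_n$ are positive when $w_{ei}$ and $w_{ie}$ decrease strictly with distance. The following assumption is in force from now on.

\begin{hypothesis}\label{hyp}
The pair $U$ is a bump, the eigenvalues of $A^+$ have negative real part, and $0<b_e<b_i$. For at least one $n$, $\sigma_n(\theta_n)\ne0$ and $C_n(2a_n)<C_n(0)$.
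\end{hypothesis}

On perturbations that vanish at the four edges, $\mc L$ acts as $-{\rm diag}(1/\tau_n)$. On the quotient by this subspace it acts as $A^+\oplus A^-$. Hence $0$ is a simple eigenvalue of $\mc L$, and the rest of the spectrum is a finite subset of the open left half-plane. The adjoint null vector, normalized by $\ell(-U')=1$, is
\[
\ell(\psi)=\sum_n\ell_n\frac{\psi_n(a_n)-\psi_n(-a_n)}{2\mc G_n},\qquad\ell_e=\frac{b_i}{b_i-b_e}>0,\qquad\ell_i=-\frac{b_e}{b_i-b_e}<0.
\]
Applying $\ell$ to the noise gives the diffusion coefficient without plasticity,
\begin{equation}\label{eq:D0}
D_0=\sum_n\frac{\ell_n^2\,\sigma_n(\theta_n)^2\,[C_n(0)-C_n(2a_n)]}{4\tau_n^2\mc G_n^2}>0.
\end{equation}

\subsection{Response to changes in synaptic efficacy}
Suppose the bump is at $X$ and the efficacy of population $m$ is $1+\ep\gamma(x)$. Applying $\ell$ to the additional input gives the velocity
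\begin{equation}\label{eq:force}
\ep\int_{-a_m}^{a_m}\rho_m(y)\gamma(X+y)\,dy=\ep\,(P_m*\gamma)'(X),
\end{equation}
where
\begin{equation}\label{eq:rho}
\rho_m(y)=\mc S^m\sum_n\ell_n\frac{w_{nm}(a_n-y)-w_{nm}(a_n+y)}{2\tau_n\mc G_n},\qquad P_m(y)=I_m(y)\int_{|y|}^{a_m}\rho_m.
\end{equation}
The function $\rho_m$ is odd, and $P_m$ is even and Lipschitz with $P_m'=-\rho_mI_m$. Thus the bump writes its trace with the profile $I_m$ and reads it with the profile $P_m$. The \emph{interaction kernel} of mechanism $j$ is
\begin{equation}\label{eq:K}
K_j=\frac{\lambda_j}{D_0}(P_n*I_n)^\circ,\qquad n=n(j).
\end{equation}
Here $g^\circ=g-\langle g\rangle$ and $\langle g\rangle=(2\pi)^{-1}\int_\T g$. For even $g$ we write $\hat g(k)=\langle g\cos(k\,\cdot)\rangle$. We call the network \emph{reciprocal} if $w_{ei}$ is a constant multiple of $w_{ie}$, as it is in \cite{CK}.

\begin{lemma}\label{lem:kernel}
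Let $j$ be active, and write $n=n(j)$ and $a=a_n$.
\begin{enumerate}
\item[(a)] $K_j$ is even, $K_j'$ is Lipschitz, and $K_j''(x)\to-\lambda_j\ell_n/(2\tau_nD_0)$ as $x\to0$.
\item[(b)] For $k\ge1$,
\begin{equation}\label{eq:Khat}
\hat K_j(k)=\frac{2\lambda_j\sin ka}{\pi D_0k^2}\int_0^a\rho_n(y)\sin ky\,dy=-\frac{\lambda_j\ell_n\sin ka}{\pi\tau_nD_0k^3}\big[\cos ka+\mc O(1/k)\big].
\end{equation}
If $a\ne\pi/2$, then $\hat K_j$ takes both signs. If $a/\pi$ is irrational, then $\{k:\hat K_j(k)=0\}$ has density zero.
\item[(c)] In a reciprocal network, $\rho_n=-\ell_nU_n'/(2\tau_n\mc G_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $(\ell_e,\ell_i)A^-=0$ says that $\rho_n(a_n)=\ell_n/(2\tau_n)$. Part (a) then follows from
\begin{equation}\label{eq:K2}
K_j''(x)=\frac{\lambda_j}{D_0}\big[P_n'(x+a)-P_n'(x-a)\big].
\end{equation}

For (b), multiply $\int I_n\cos ky=(2/k)\sin ka$ by $\int P_n\cos ky=(2/k)\int_0^a\rho_n\sin ky$, and then integrate by parts twice. If $a\ne\pi/2$, the sequence $\sin2ka$ has the nonzero limit points $\pm\sin2a$, so both signs occur. If $a/\pi$ is irrational, then $\hat K_j(k)=0$ forces $|\cos ka|\le C/k$. Such $k$ have density zero, by equidistribution of $ka$ modulo $2\pi$.

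For (c), reciprocity and the formulas for $\ell_n$ give $\mc S^m\ell_nw_{nm}/(\tau_n\mc G_n)=\mc S^n\ell_mw_{mn}/(\tau_m\mc G_m)$ for all $m,n$. Substitute this into Eq.~\eqref{eq:rho}, and use $-U_m'(y)=\sum_n\mc S^n[w_{mn}(a_n-y)-w_{mn}(a_n+y)]$.
\end{proof}

By part (a), a fresh trace attracts the bump if $\lambda_j\ell_n>0$ and repels it if $\lambda_j\ell_n<0$. We therefore call facilitation on E and depression on I \emph{attracting}, and the other two mechanisms \emph{repelling}. Part (b) shows that this distinction does not extend to all wavelengths.

In the two examples below, $\tau_e=\tau_i=1$, $w_{ii}=0$, $w_{ie}=2+\cos x$, $a_e=a_i=a=6/5$, and $\theta_n=U_n(a)$. In both, the $U_n$ decrease strictly on $(0,\pi)$, and $b_e=1/2$, $b_i=1$, $\ell_e=2$, $\ell_i=-1$.

\begin{example}[A reciprocal network]\label{ex:cos}
Let $w_{ee}=3(1+\cos x)$ and $w_{ei}=w_{ie}$. Then
\[
\operatorname{tr}A^+=\frac{3(1+\cos^2a)}{2\sin^2a}-2,\qquad\det A^+=\frac{(2+\cos^2a)^2}{2\sin^4a}-1-\operatorname{tr}A^+.
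\]
Since $\cos^2a<1/7$, the trace is negative and the determinant is positive. We find $\rho_e(y)=\sin y/\sin a$. For depression on E, modes $1$ and $2$ have negative coefficients, but
\[
\hat K_{re}(3)=-\frac{2\bar\alpha_e\sin3a\,\sin^2a\,\cos a}{9\pi D_0}>\frac{\bar\alpha_e}{102\,D_0}.
\]
\end{example}

\begin{example}[Broad E to I projections]\label{ex:broad}
Let $w_{ei}(x)=\exp[(\cos x-1)/\varsigma^2]$ and $w_{ee}=3w_{ei}$. As $\varsigma\to0$,
\[
A^+\to\begin{pmatrix}1/2&-1/2\\(2+\cos^2a)/\sin^2a&-1\end{pmatrix},
\]
which has negative trace and positive determinant. So the bump is stable for small $\varsigma$. Moreover,
\[
\rho_e(y)=\frac32\cdot\frac{w_{ei}(a-y)-w_{ei}(a+y)}{1-w_{ei}(2a)}-\frac{\sin y}{2\sin a}\ \longrightarrow\ -\frac{\sin y}{2\sin a}
\]
boundedly on $(0,a)$. Away from the edge, stronger E synapses on one side of the bump mainly recruit inhibition on that side.
\end{example}

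\section{Stochastic bump motion in blurred plasticity profiles}\label{sec:stoch}

\subsection{Evolution of the plasticity landscape}
We measure time in units of the diffusion time of the bump:
\[
s=\ep D_0t,\qquad T_j=\ep D_0\tau_j.
\]
The value of $s$ at the observation time in Eq.~\eqref{eq:Deff} is denoted by $S$. A freely wandering bump blurs trace $j$ over a distance of order $\sqrt{T_j}$. Put $\gamma_{qn}=q_n/\ep$ and $\gamma_{rn}=(r_n-1)/\ep$. In view of Eq.~\eqref{eq:force}, the bump climbs the \emph{landscape}
\[
\Phi=\sum_j\Phi_j,\qquad\Phi_j=D_0^{-1}(P_{n(j)}*\gamma_j)^\circ.
\]
We regard landscapes as elements of the Hilbert space $\mc V\subset C^1(\T)$ of mean-zero $H^2$ functions, with norm $\|\Phi\|=\|\Phi''\|_{L^2}$.

\begin{proposition}\label{prop:red}
For small $\ep$, Eq.~\eqref{eq:model} has a unique solution up to time $\zeta$, and
\[
\mathbb P(\zeta\le t)\le C(1+t)\exp(-c\,\ep^{-1/5}).
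\]
There are a real process $X$ with $X_0=\mc O(\ep)$, a continuous martingale $M$, and continuations of the $\Phi_j$ past $\zeta$, such that for all $s\ge0$
\begin{subequations}\label{eq:red}
\begin{align}
dX&=[\Phi'(X)+\mc O(\ep^{1/5})]\,ds+dM,&d[M]&=[2+\mc O(\ep^{1/5})]\,ds,\\
T_j\frac{d\Phi_j}{ds}&=K_j(\cdot-X)-\Phi_j+\mc O(\ep^{1/5}),&\|\Phi_j\|&\le C.
\end{align}
\end{subequations}
The error bounds are deterministic, and the last one is in $\mc V$. For each fixed $N$, $\E|\Delta(t)-X_{\ep D_0t}|^2\to0$ uniformly for $t\le\ep^{-N}$.
\end{proposition}

The proof is in Appendix~\ref{app}. No shape is assumed for the plasticity profiles.

\subsection{Weak or fast plasticity}
Let $B$ be a standard Brownian motion, and let $p_v$ be the density of $\sqrt2B_v$ modulo $2\pi$. Define
\begin{equation}\label{eq:R}
R_n(T)=\frac4{D_0}\int_0^\infty\frac vT\,e^{-v/T}\int_0^{a_n}\rho_n(y)\,[p_v(a_n-y)-p_v(a_n+y)]\,dy\,dv.
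\end{equation}
The heat kernel decreases with distance on the ring, so the bracket is positive. Thus $R_n(T)$ is a positively weighted integral of $\rho_n$. The weight sits at the edge of the bump for small $T$, and it spreads inward as the blur grows.

\begin{theorem}\label{thm:weak}
Assume Hypothesis~\ref{hyp} and rested initial data. Fix the $T_j$, and put $\Lambda=\sum_j|\lambda_j|$ and $T_+=\max_jT_j$. There are constants $c,C$, depending only on the model without plasticity, such that $\Lambda T_+\le c$ implies
\[
\limsup_{S\to\infty}\ \lim_{\ep\to0}\ \Big|\frac{\De}{D_0}-1+\sum_j\lambda_jR_{n(j)}(T_j)\Big|\le C\Lambda^2\big(T_+^{3/2}+T_+^2\big).
\]
Moreover, $R_n(T)/T\to\ell_n/(\tau_nD_0)$ as $T\to0$.
\end{theorem}

\begin{proof}
Write $e_j(v)=e^{-v/T_j}/T_j$. By L\'evy's theorem, $dM=[\sqrt2+\mc O(\ep^{1/5})]\,dB$ for a Brownian motion $B$. Solve Eq.~(\ref{eq:red}b) and apply Gronwall's inequality. This shows that $\De/D_0\to\E X_S^2/(2S)$ as $\ep\to0$, where now $X_0=0$ and
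\[
dX_s=\sum_j\int_0^sK_j'(X_s-X_{s-v})\,e_j(v)\,dv\,ds+\sqrt2\,dB_s.
\]
By symmetry, $\E X_S=0$.

Suppose first that the $K_j$ are smooth. The Malliavin derivative of $X_s$ at time $s_0$ is $\sqrt2J_{s_0}(s)$, where $J_{s_0}=\mathbf 1_{[s_0,S]}+\mc KJ_{s_0}$ and
\[
(\mc KJ)(s)=\sum_j\int_0^s\!\int_0^{s'}K_j''(X_{s'}-X_{s'-v})\,[J(s')-J(s'-v)]\,e_j(v)\,dv\,ds'.
\]
We have $\int_v^S|J(s')-J(s'-v)|\,ds'\le v\,{\rm TV}(J)$, where TV is the total variation on $[0,S]$. Hence ${\rm TV}(\mc KJ)\le\eta\,{\rm TV}(J)$ with $\eta=\sum_jT_j\|K_j''\|_\infty\le C\Lambda T_+$. If $\eta\le1/2$, the Neumann series gives
\[
J_{s_0}(S)=1+i(s_0)+\mc O(\eta^2),\qquad i(s_0)=(\mc K\mathbf 1_{[s_0,S]})(S),\qquad|i(s_0)|\le\eta.
\]
Gaussian integration by parts gives $\E X_SB_S=\sqrt2\int_0^S\E J_{s_0}(S)\,ds_0$. The Cauchy--Schwarz and Gaussian Poincar\'e inequalities then give
\[
\Big(\frac1S\int_0^S\E J_{s_0}(S)\,ds_0\Big)^2\le\frac{\E X_S^2}{2S}\le\frac1S\int_0^S\E J_{s_0}(S)^2\,ds_0.
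\]
Both bounds equal $1+\frac2S\E\int_0^Si(s_0)\,ds_0+\mc O(\eta^2)$, and
\[
\int_0^Si(s_0)\,ds_0=\sum_j\int_0^S\!\int_0^sv\,e_j(v)\,K_j''(X_s-X_{s-v})\,dv\,ds.
\]
The drift of $X$ is at most $C\Lambda$. By Girsanov's theorem and Pinsker's inequality, the law of $X_s-X_{s-v}$ is within total variation distance $C\Lambda\sqrt v$ of the law of $\sqrt2B_v$. Therefore
\[
\frac{\E X_S^2}{2S}=1+2\sum_j\int_0^S\Big(1-\frac vS\Big)v\,e_j(v)\int_\T p_vK_j''\,dx\,dv+\mc O\big(\Lambda^2(T_+^{3/2}+T_+^2)\big).
\]
The constant depends only on bounds for $K_j'/\lambda_j$ and $K_j''/\lambda_j$. The formula therefore extends to our kernels by mollification at fixed $S$.

Now let $S\to\infty$. By Eq.~\eqref{eq:K2}, the $j$th term tends to $-\lambda_jR_{n(j)}(T_j)$. The limit as $T\to0$ follows from Lemma~\ref{lem:kernel}(a).
\end{proof}

For a single mechanism, the theorem has three consequences. At fixed strength and small $T_j$, the polarity rule holds in every network satisfying Hypothesis~\ref{hyp}. At fixed $T_j$ and small strength, it holds in reciprocal networks with $U_n'<0$ on $(0,a_n]$, by Lemma~\ref{lem:kernel}(c). But in Example~\ref{ex:broad}, for any given $T>0$, we have $R_e(T)<0$ once $\varsigma$ is small. In that network, weak facilitation on E increases wandering and weak depression on E decreases it.

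\subsection{The slow plasticity limit}
We now fix the strengths, which may be large, and let the blur extend around the ring. Let $T$ be the smallest $T_j$ among the active mechanisms. We let $\ep\to0$ along any sequence on which
\begin{equation}\label{eq:slow}
T\to\infty,\qquad T\le\ep^{-1/5},\qquad\frac S{T\log^2T}\to\infty,\qquad\frac S{T^2}\to0.
\end{equation}
In particular, the observation lasts much longer than the plasticity time $T$.

\begin{theorem}\label{thm:slow}
Assume Hypothesis~\ref{hyp}, and take the limit in Eq.~\eqref{eq:slow}.
\begin{enumerate}
\item[(a)] For any combination of mechanisms, $\limsup\De\le D_0$.
\item[(b)] Suppose that the active mechanisms share one time constant. Put $K=\sum_jK_j$ and $\kappa=\sup_{k\ge1}\hat K(k)$. If $\kappa<1$ and the initial data are rested, then $\De\to D_0$. If $\kappa>1$, then for all initial data allowed in Section~\ref{sec:model},
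\[
\limsup\De\le D_0/\kappa.
\]
\item[(c)] Suppose that exactly one mechanism is active. It may be any of the four. Let it have strength $\lambda$ and act on a population with $a_n\ne\pi/2$. Then $\kappa=|\lambda|/\lambda_c$, where $\lambda_c\in(0,\infty)$ does not depend on $|\lambda|$. If $a_n/\pi$ is irrational, there are constants $c,C>0$ independent of $|\lambda|$ such that
\[
e^{-C|\lambda|}\le\liminf\frac{\De}{D_0}\le\limsup\frac{\De}{D_0}\le Ce^{-c|\lambda|}.
\]
\end{enumerate}
\end{theorem}

The threshold $\lambda_c$ can be read off from Eq.~\eqref{eq:Khat}. In Example~\ref{ex:cos}, depression on E has $\lambda_c<102\,D_0$, and the exponential bounds apply. Together, Theorems~\ref{thm:weak} and~\ref{thm:slow} show that a repelling mechanism of fixed strength above threshold increases wandering when it is fast and decreases it when it is slow.

The proof has three steps. We first express $\De$ through the landscape. We then show that the landscape spends almost all its time near stable self-consistent profiles. Finally, we bound the diffusion in every such profile.

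By Eq.~\eqref{eq:slow}, all errors in Eq.~\eqref{eq:red} are $\mc O(1/T)$, and $\|d\Phi/ds\|\le C/T$. For a process $Z$, write $\Eb Z=S^{-1}\int_0^S\E Z_s\,ds$. In a frozen landscape, the stationary density and the relative diffusion coefficient \cite{LJ} are
\[
\mu_\Phi=\frac{e^\Phi}{\int_\T e^\Phi},\qquad\mc D(\Phi)=\frac1{\langle e^\Phi\rangle\langle e^{-\Phi}\rangle}.
\]
We write $\mu_\Phi(f)=\int f\mu_\Phi$.

For a continuous function $f$ on $\T$ with values in $\mathbb R$ or $\mc V$, define the corrector $\chi_f(x,\Phi)$ by $\chi_f(0,\Phi)=0$ and
\[
\chi_f'(x,\Phi)=e^{-\Phi(x)}\Big[c_f-\int_0^x\big(f-\mu_\Phi(f)\big)e^\Phi\Big],
\]
where $c_f$ is chosen to make $\chi_f$ periodic. Then $\chi_f''+\Phi'\chi_f'=\mu_\Phi(f)-f$. The map $\Phi\mapsto\chi_f$ is smooth from $\mc V$ into the $C^2$ functions of $x$, with derivatives bounded on bounded sets. It\^o's formula gives
\begin{equation}\label{eq:corr}
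d\chi_f(X,\Phi)=\big[\mu_\Phi(f)-f(X)+\mc O(1/T)\big]ds+\chi_f'(X,\Phi)\,dM.
\end{equation}
The same holds if $f$ itself depends smoothly on $\Phi$, with derivatives bounded on bounded sets.

\begin{lemma}\label{lem:var}
In the limit \eqref{eq:slow}, $\De/D_0-\Eb\,\mc D(\Phi)\to0$.
\end{lemma}

\begin{proof}
Let $Y(x,\Phi)=\langle e^{-\Phi}\rangle^{-1}\int_0^xe^{-\Phi}$. Then $Y-x$ is periodic and $Y''+\Phi'Y'=0$. Hence $dY(X,\Phi)=Y'\,dM+\mc O(1/T)\,ds$, and
\[
X_S-X_0=\int_0^SY'\,dM+\mc O(1+S/T).
\]
The error is $o(\sqrt S)$, because $1\ll S\ll T^2$. The martingale has second moment $2S\,[\Eb\,Y'(X,\Phi)^2+o(1)]$. Since $\mu_\Phi(Y'^2)=\mc D(\Phi)$, Eq.~\eqref{eq:corr} with $f=Y'^2$ gives
\[
\Eb\,Y'(X,\Phi)^2=\Eb\,\mc D(\Phi)+\mc O(1/S+1/T).
\]
Proposition~\ref{prop:red} lets us replace $X$ by $\Delta$.
\end{proof}

The Cauchy--Schwarz inequality gives $\mc D\le1$. This proves Theorem~\ref{thm:slow}(a).

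\subsection{Selection of stable landscapes}
From now on the active mechanisms share one time constant. The averaged landscape dynamics is $T\dot\Phi=\Gamma(\Phi)$, where
\[
\Gamma(\Phi)=K*\mu_\Phi-\Phi.
\]
An \emph{equilibrium} is a zero of $\Gamma$. By Eq.~\eqref{eq:K}, it is the landscape produced by the top hats $I_n$ after blurring with the kernel $\mu_\Phi$. This self-consistent kernel takes the place of the Gaussian kernel of \cite{CK}. We call an equilibrium \emph{stable} if
\begin{equation}\label{eq:stable}
\int_\T\nu\,(K*\nu)\le\int_\T\frac{\nu^2}{\mu_\Phi}\qquad\text{for all }\nu\in L^2(\T)\text{ with }\int_\T\nu=0.
\end{equation}
Equality is allowed, and we make no assumption that equilibria are isolated or nondegenerate.

\begin{proposition}\label{prop:select}
If an open set $O\subset\mc V$ contains every stable equilibrium, then $\Eb\,\mathbf 1\{\Phi\notin O\}\to0$ in the limit \eqref{eq:slow}.
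\end{proposition}

The proof uses the free energy of \cite{BR}. It also uses the distance to a center-stable manifold, as in the theory of stochastic approximation \cite{Pemantle,Benaim}.

\begin{proof}
Let $\Xi=\chi_f$ for the $\mc V$-valued function $f(x)=K(\cdot-x)$, and put $\Psi=\Phi+\Xi(X,\Phi)/T$. Then $\|\Psi-\Phi\|\le C/T$. Equations~\eqref{eq:red} and \eqref{eq:corr} give
\begin{equation}\label{eq:Psi}
d\Psi=\frac1T\big[\Gamma(\Psi)+\mc O(1/T)\big]ds+\frac1T\,\Xi'(X,\Phi)\,dM.
\end{equation}

\emph{Step 1: the landscape is usually near an equilibrium.} Let
\[
\mc J(\Phi)=\int\mu_\Phi\log\mu_\Phi-\frac12\int\mu_\Phi\,(K*\mu_\Phi).
\]
The derivative of $\mu_\Phi$ in the direction $h$ is $(h-\mu_\Phi(h))\mu_\Phi$. Since $\Gamma$ has mean zero, on bounded subsets of $\mc V$ we obtain
\[
D\mc J\cdot\Gamma=-{\rm Var}_{\mu_\Phi}(\Gamma)\le-c\|\Gamma\|_{L^2}^2,\qquad\|D\Gamma\cdot\Gamma+\Gamma\|\le C\|\Gamma\|_{L^2}.
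\]
For small $c_1>0$, the derivative of $\mc J+c_1\|\Gamma\|^2$ along $\Gamma$ is therefore at most $-c_1\|\Gamma\|^2$. This functional and its first two derivatives are bounded on bounded sets. It\^o's formula and Eq.~\eqref{eq:Psi} yield
\begin{equation}\label{eq:diss}
\Eb\,\|\Gamma(\Psi)\|^2\le C\,(T/S+1/T).
\end{equation}

\emph{Step 2: coordinates near an unstable equilibrium.} Let $\Phi_*$ be an equilibrium at which Eq.~\eqref{eq:stable} fails, and write $\mu_*=\mu_{\Phi_*}$. Then
\[
D\Gamma(\Phi_*)=\mc B-{\rm Id},\qquad\mc Bh=K*\big((h-\mu_*(h))\mu_*\big).
\]
The operator $\mc B$ maps mean-zero $L^2$ functions boundedly into $\mc V$, so it is compact on both spaces. It is symmetric for the inner product ${\rm Cov}_{\mu_*}$. With $\nu=(h-\mu_*(h))\mu_*$, the failure of Eq.~\eqref{eq:stable} says that $\mc B$ has an eigenvalue greater than $1$. Let $E\subset\mc V$ be the finite-dimensional span of the eigenfunctions with such eigenvalues, equipped with this inner product. Let $\Pi$ be the spectral projection onto $E$. On $\ker\Pi$, the spectrum of $D\Gamma(\Phi_*)$ lies in $(-\infty,0]$.

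We apply the center-stable manifold theorem \cite{Gallay}. For a smooth vector field on a Hilbert space with this spectral splitting, it provides a locally invariant manifold through the equilibrium. The manifold is the graph of a $C^3$ map $g$ from a neighborhood of $0$ in $\ker\Pi$ to $E$, with $g(0)=0$ and $Dg(0)=0$. Put
\[
y(\Phi)=\Pi(\Phi-\Phi_*)-g\big(({\rm Id}-\Pi)(\Phi-\Phi_*)\big).
\]
The function $Dy\,\Gamma$ vanishes at the point $\Phi-y(\Phi)$, which lies on the manifold. Its derivative at $\Phi_*$ is $\Pi(\mc B-{\rm Id})$. By the mean value theorem there is $c_2>0$ such that, near $\Phi_*$,
\[
y\cdot(Dy\,\Gamma)\ge c_2|y|^2.
\]

The noise acts in the unstable directions. Indeed, let $\omega(x)=|\Pi\,\Xi'(x,\Phi_*)|^2$ and $\bar\omega=\mu_*(\omega)$. If $\bar\omega=0$, the equation for $\Xi$ shows that $\Pi K(\cdot-x)$ does not depend on $x$. Then $\Pi\mc B=0$, which is false. So $\bar\omega>0$.

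\emph{Step 3: little time is spent near $\Phi_*$.} With a constant $m$ to be chosen, set
\[
N=|y(\Psi)|^2+\frac mT+\frac2{T^2}\chi_\omega(X,\Phi_*).
\]
Suppose that $\Psi$ lies in a small ball around $\Phi_*$. The drift of $|y(\Psi)|^2$ is at least $2c_2|y|^2/T+[2\omega(X)-o(1)]/T^2$. The drift of the last term of $N$ is $[2\bar\omega-2\omega(X)+o(1)]/T^2$. Here $o(1)$ tends to zero as the ball shrinks and $T\to\infty$. We may therefore fix the ball so that, for large $T$,
\[
\text{drift of }N\ge\frac{2c_2|y|^2}T+\frac{\bar\omega}{T^2},\qquad\frac{d[N]}{ds}\le C_2\Big(\frac{|y|^2}{T^2}+\frac1{T^4}\Big).
\]
The constant $C_2$ does not depend on $m$, and we take $m=C_2/c_2$. For large $T$ we have $m/(2T)\le N-|y|^2\le2m/T$. It follows that
\[
\text{drift of }\log N\ge\frac1{TN}\Big(c_2|y|^2+\frac{\bar\omega}{2T}\Big)\ge\frac cT.
\]

Let $\phi:\mc V\to[0,1]$ be a smooth radial cutoff that is supported inside the ball and equals $1$ near $\Phi_*$. We apply It\^o's formula to $\phi(\Psi)\log N$, using three estimates. On the ball, $|\log N|\le C\log T$. The drift of $\phi(\Psi)$ is $\mc O(\|\Gamma(\Psi)\|/T+T^{-2})$. The covariation rate of $\phi(\Psi)$ and $\log N$ is $\mc O(T^{-3/2})$, because $|y|/N\le C\sqrt T$. Taking expectations gives
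\[
\Eb\,\phi(\Psi)\le C\log T\,\Big(\frac TS+\Eb\,\|\Gamma(\Psi)\|+T^{-1/2}\Big).
\]
The right side tends to zero by Eqs.~\eqref{eq:slow} and \eqref{eq:diss}.

\emph{Step 4: covering.} The translates of $K$ form a compact subset of $\mc V$. Its closed convex hull is compact and contains every $K*\mu_\Phi$. Hence any sequence along which $\Gamma\to0$ has a subsequence converging to an equilibrium. In particular, the equilibria form a compact set, and so do the stable ones.

Choose an open neighborhood $O_1$ of the stable equilibria at positive distance from the complement of $O$. Cover the equilibria outside $O_1$ by finitely many open balls, on each of which some cutoff from Step 3 equals $1$. Outside $O_1$ and these balls, $\|\Gamma\|$ is bounded below. Equation~\eqref{eq:diss} and Step 3 now give $\Eb\,\mathbf 1\{\Psi\notin O_1\}\to0$. Since $\|\Psi-\Phi\|\le C/T$, the claim follows.
\end{proof}

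\subsection{Diffusion in stable landscapes}
The stability inequality itself forces a landscape to obstruct diffusion. We write $\osc\Phi=\max\Phi-\min\Phi$.

\begin{lemma}\label{lem:poly}
Every stable equilibrium satisfies $\kappa\,\mc D(\Phi)\le1$.
\end{lemma}

\begin{proof}
Take $\nu=\cos kx$ and $\nu=\sin kx$ in Eq.~\eqref{eq:stable}, and add the two inequalities. The result is $4\pi^2\hat K(k)\le\int_\T1/\mu_\Phi=4\pi^2/\mc D(\Phi)$.
\end{proof}

For the exponential bound, we must exclude blur kernels that are highly concentrated and yet produce a nearly flat landscape. We use Fabry's gap theorem \cite{Remmert}. It states that if a power series has radius of convergence $1$, and the indices of its nonzero coefficients have density zero, then every point of the unit circle is singular.

\begin{lemma}\label{lem:exp}
Let $K=|\lambda|K^0$, where $K^0\in\mc V$ is even. Suppose that $\hat K^0(k)>0$ for some $k$, and that $\{k:\hat K^0(k)=0\}$ has density zero. Then every stable equilibrium satisfies
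\[
e^{-|\lambda|\osc K^0}\le\mc D(\Phi)\le Ce^{-c|\lambda|},
\]
where $c,C>0$ depend only on $K^0$.
\end{lemma}

\begin{proof}
At an equilibrium, $\osc\Phi\le|\lambda|\osc K^0$ and $\|\Phi'\|_\infty\le C|\lambda|$. Restricting the two integrals in $\mc D$ to neighborhoods of the extrema of $\Phi$ gives the upper bound in
\begin{equation}\label{eq:Dosc}
e^{-\osc\Phi}\le\mc D(\Phi)\le C(1+\lambda^2)\,e^{-\osc\Phi},
\end{equation}
and the lower bound is immediate. It remains to prove that $\osc\Phi\ge c|\lambda|$ for all stable equilibria when $|\lambda|$ is large.

Consider any sequence of stable equilibria with $|\lambda|\to\infty$. After passing to a subsequence, $\mu_\Phi$ converges weakly to a probability measure $\mu$, and $\Phi/|\lambda|\to K^0*\mu$ uniformly. For continuous $h$, take $\nu=(h-\mu_\Phi(h))\mu_\Phi$ in Eq.~\eqref{eq:stable}. The right side is at most $\|h\|_\infty^2$. Dividing by $|\lambda|$ and passing to the limit gives
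\[
\iint K^0(x-x')\,h(x)h(x')\,d\mu(x)\,d\mu(x')\le0\qquad\text{whenever }\int h\,d\mu=0.
\]
Now let $h$ concentrate near finitely many points of $\supp\mu$. We obtain
\begin{equation}\label{eq:neg}
\sum_{l,l'}\xi_l\xi_{l'}K^0(x_l-x_{l'})\le0\qquad\text{whenever }x_l\in\supp\mu\text{ and }\sum_l\xi_l=0.
\end{equation}
If $\supp\mu=\T$, we could take many equally spaced $x_l$ and $\xi_l=\cos kx_l$, and conclude that $\hat K^0(k)\le0$ for all $k$. This contradicts the hypothesis, so $\mu$ vanishes on an arc.

Suppose that $\osc\Phi/|\lambda|\to0$ along the sequence. Then $K^0*\mu=0$, so the Fourier coefficients of $\mu$ vanish outside a set of density zero. The function
\[
\int_\T\frac{d\mu(x)}{1-ze^{-ix}}=\sum_{k\ge0}z^k\int_\T e^{-ikx}\,d\mu(x)
\]
continues analytically across the arc on which $\mu$ vanishes. By Fabry's theorem, the radius of convergence of the series exceeds $1$. Then $\mu$ has a real analytic density that vanishes on an arc, which is impossible for a probability measure.
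\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}(b) and (c)]
The function $\mc D$ is continuous on $\mc V$ and takes values in $(0,1]$. By Lemma~\ref{lem:var} and Proposition~\ref{prop:select}, every limit point of $\De/D_0$ lies between the minimum and the maximum of $\mc D$ over the stable equilibria. Lemma~\ref{lem:poly} gives the bound $D_0/\kappa$.

For a single mechanism, $K=|\lambda|K^0$ with $K^0$ independent of $|\lambda|$. By Lemma~\ref{lem:kernel}(b), $1/\lambda_c=\max_k\hat K^0(k)$ is positive and finite. When $a_n/\pi$ is irrational, the same lemma verifies the hypotheses of Lemma~\ref{lem:exp}. This proves (c).

Finally, let $\kappa<1$ and let the data be rested. The operator $D\Gamma(0)$ multiplies Fourier mode $k$ by $\hat K(k)-1\le\kappa-1$. So for all small $\eta>0$, the inner product of $\Psi$ and $\Gamma(\Psi)$ in $\mc V$ is nonpositive on $\|\Psi\|\le\eta$. By Eq.~\eqref{eq:Psi}, the drift of $\|\Psi\|^2$ is at most $C/T^2$ on this ball. Also $\|\Psi_0\|\le C/T$. Optional stopping shows that $\Psi$ leaves the ball before time $S$ with probability at most $C(1+S)/(\eta T)^2$, which tends to zero. Since $\eta$ is arbitrary and $\mc D(0)=1$, Lemma~\ref{lem:var} gives $\De\to D_0$.
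\end{proof}

\begin{remark}
Apart from the case $\kappa<1$, the proof uses only that the initial landscape is bounded. The same bounds therefore hold for the increment $\Delta(t_0+t)-\Delta(t_0)$, for any starting time $t_0\le\ep^{-N}$ with $N$ fixed. The suppression is not an initial transient.
\end{remark}

\subsection{Polarity and the shape of the landscape}
Polarity no longer decides the sign of the effect, but it does decide how the bump is trapped.

\begin{proposition}\label{prop:shape}
Consider a reciprocal network with one active mechanism, acting on a population with $U_n'<0$ on $(0,a_n]$. Write $a=a_n$.
\begin{enumerate}
\item[(a)] Suppose the mechanism is attracting. Along stable equilibria with $|\lambda|\to\infty$, every weak limit of $\mu_\Phi$ is a point mass, and $\log\mc D(\Phi)\sim-\osc K$.
\item[(b)] Suppose the mechanism is repelling, and let $\Phi\ne0$ be an equilibrium. Then $\T$ cannot be divided into fewer than $\max\{4,\pi/(2a)\}$ arcs on each of which $\Phi$ is monotone. So $\Phi$ has at least $\max\{2,\pi/(4a)\}$ peaks.
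\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:kernel}(c), $\lambda P_n$ has the strict sign of $\lambda\ell_n$ on $(-a,a)$.

In case (a), this implies $K^0(0)>K^0(x)$ for $x\ne0$. Equation~\eqref{eq:neg}, which used only stability, then forbids two distinct points in $\supp\mu$. Hence $\osc\Phi\sim\osc K$, and Eq.~\eqref{eq:Dosc} gives the claim.

In case (b), we use that $\Phi'=K*\mu_\Phi'$, and that $\mu_\Phi'$ has the same sign as $\Phi'$. Suppose that fewer than four arcs suffice. After merging neighbors, there is one increasing arc and one decreasing arc. Some function $h(x)=\cos(x-x_0)-h_0$ is positive inside the first and negative inside the second. Then $\int h\Phi'>0$ and $\int h\mu_\Phi'>0$. But $\int h\Phi'=2\pi\hat K(1)\int h\mu_\Phi'$, and $\hat K(1)<0$ by Eq.~\eqref{eq:Khat}. This is a contradiction.

It remains to show, for $a<\pi/8$, that $\Phi$ is not monotone on any arc longer than $4a$. We have $\Phi'=(\lambda/D_0)(P_n*I_n)*\mu_\Phi'$. The kernel here is negative on $(-2a,2a)$ and zero elsewhere. At points at least $2a$ from the ends of such an arc, the two sides of this equation have opposite signs. So both vanish, and $\mu_\Phi'=0$ on the whole arc.

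Extend the arc to a maximal one on which $\mu_\Phi'=0$, and let $x_1$ be its right endpoint. Evaluating the equation at $x_1-2a+z$ for small $z>0$ gives
\[
\int_0^zg(z-z')\,\mu_\Phi'(x_1+z')\,dz'=0,\qquad g(z)=\int_{-a}^{-a+z}P_n.
\]
Here $g(0)=g'(0)=0$ and $g''(0^+)=\rho_n(a)\ne0$. Three differentiations give a homogeneous Volterra equation of the second kind. Hence $\mu_\Phi'=0$ just beyond $x_1$, contradicting maximality.
\end{proof}

\section{Discussion}
The polarity rule describes how a bump responds to a fresh trace. Once wandering blurs the trace over distances comparable to the range of the connectivity, the whole interaction kernel matters. In the slow limit \eqref{eq:slow}, the bump sees an almost static landscape, and any static corrugation slows diffusion. The remaining question is whether plasticity keeps the landscape flat. For a single sufficiently strong mechanism with $a_n\neq\pi/2$ it cannot, whatever its polarity.

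In reciprocal networks with unimodal bumps, slow depression on E above threshold produces several preferred locations in a circuit with exact rotational symmetry. Discrete attractors have been imposed in models to limit diffusion \cite{KED}, and they have been inferred from recall errors \cite{Panichello}. Our results identify one way for such structure to arise without structured input. The slow limit requires the bump to explore the ring within one plasticity time. It is therefore more likely to apply to slow forms of presynaptic adaptation in continuously active circuits than to subsecond depression within a single trial. It does not conflict with the simulations of \cite{CK}, in which $\ep\tau_j<1$. The reversal in Example~\ref{ex:broad} needs no such separation of timescales. It shows that the polarity of plasticity cannot be inferred from its effect on diffusion without knowing the connectivity.

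Several questions remain open. We have not treated observation times $S\gtrsim T^2$, over which an asymmetric landscape might produce a slow net drift. We have also not treated $T>\ep^{-1/5}$, or kernels with a corner. For several mechanisms with different time constants, only Theorem~\ref{thm:slow}(a) applies, because the Lyapunov function in Proposition~\ref{prop:select} is no longer available. Finally, for repelling mechanisms with rational $a_n/\pi\ne1/2$, we prove the factor $\lambda_c/|\lambda|$ but not exponential suppression. In that case equally spaced copies of the active region can cover the ring evenly, and the gap argument does not exclude them.

\appendix
\section{Reduction to the landscape equations}\label{app}
We prove Proposition~\ref{prop:red}. Unmarked norms in this appendix are those of $\mc H$.

\emph{Asymptotic phase.} Near $\mc M$, each active region is an interval. Since $H^6\subset C^5$, the implicit function theorem shows that its endpoints are $C^5$ functions of $u$. The kernels are smooth, so $F$ is $C^5$ near $\mc M$. Let $\varphi_t$ be its flow.

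Let $Q\psi=\psi+\ell(\psi)U'$ be the spectral projection of $\mc L$ onto $\ker\ell$. Then $\|e^{\mc Lt}Q\|\le Ce^{-2ct}$ for some $c>0$. Put $\mc N(X,v)=F(U_X+v)-\mc Lv$, so that $\mc N(X,0)=0$ and $D_v\mc N(0,0)=0$. For small $X$ and small $\xi\in\ker\ell$, consider
\[
v(t)=e^{\mc Lt}\xi+\int_0^te^{\mc L(t-t')}Q\,\mc N(X,v(t'))\,dt'-\int_t^\infty({\rm Id}-Q)\,\mc N(X,v(t'))\,dt'.
\]
The right side is $C^3$ in $(X,\xi,v)$ for the norm $\sup_te^{ct}\|v(t)\|$. The implicit function theorem gives a solution that is $C^3$ in $(X,\xi)$ and vanishes when $\xi=0$. Then $U_X+v(t)$ is an orbit of $F$ converging to $U_X$.

The map $(X,\xi)\mapsto U_X+v(0)$ has the invertible derivative $(X,\xi)\mapsto-XU'+\xi$ at the origin. Let $\Theta(u)$ be the $X$ component of its local inverse. Since $\Theta(u)$ is the limiting position of the orbit of $u$, translations extend it to a $\T$-valued $C^3$ function on a tube around $\mc M$. It has bounded derivatives and satisfies
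\[
D\Theta\cdot F=0,\qquad D\Theta(U)=\ell,\qquad\Theta(u(-\,\cdot))=-\Theta(u),\qquad\|\varphi_t(u)-U_{\Theta(u)}\|\le Ce^{-ct}\dist(u,\mc M).
\]

\emph{Existence and confinement.} The plasticity equations give $\|\gamma_j\|_\infty\le C$, independently of $u$ and $\tau_j$. In the tube, $u\mapsto H(u_n-\theta_n)$ is Lipschitz from $\mc H$ to $L^1$. Hence the $\gamma_j$ are, in $L^1$, Lipschitz functions of the past of $u$. The equation for $u$ is thus a stochastic equation in $\mc H$ with Lipschitz path-dependent drift, and Picard iteration gives a unique solution up to $\zeta$. Its drift is $F(u)+\ep\mc P$, where
\[
\mc P_n=\frac1{\tau_n}\sum_m\mc S^mw_{nm}*\big((\gamma_{qm}+\gamma_{rm})H(u_m-\theta_m)\big)+\mc O(\ep)
\]
is bounded in $\mc H$.

For a large fixed $t_1$, let
\[
V(u)=\int_0^{t_1}\|\varphi_t(u)-U_{\Theta(u)}\|^2\,dt.
\]
This function is comparable to $\dist(u,\mc M)^2$, and it satisfies $\|DV\|\le C\sqrt V$ and $\|D^2V\|\le C$. Also,
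\[
DV\cdot F=\|\varphi_{t_1}(u)-U_{\Theta(u)}\|^2-\|u-U_{\Theta(u)}\|^2\le-cV.
\]
So $V(u(t))$ has drift at most $-cV+C\ep$ and quadratic variation rate at most $C\ep V$. For small $c_3>0$, the drift of $\exp(c_3V/\ep)$ is at most $(C-c\,c_3V/(2\ep))\exp(c_3V/\ep)$, which is bounded above by a constant. Therefore
\[
\E\exp\big(c_3V(u(t\wedge\zeta))/\ep\big)\le C(1+t).
\]
Since $V\ge c\,\ep^{4/5}$ at time $\zeta$, the bound on $\mathbb P(\zeta\le t)$ follows.

\emph{Equation for the position.} Before time $\zeta$, let $X$ be the continuous lift of $\Theta(u)$. Then $\|u-U_X\|+|\Delta-X|\le C\ep^{2/5}$. Apply It\^o's formula to $\Theta(u)$. The term $D\Theta\cdot F$ vanishes. In the remaining terms, replacing $u$ by $U_X$ changes the drift and the quadratic variation rate by $\mc O(\ep^{7/5})$. At $U_X$ there are three contributions.
\begin{itemize}
\item The plasticity term equals $\ep D_0\Phi'(X)$, by Eq.~\eqref{eq:force}.
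\item The quadratic variation rate equals $2\ep D_0$, by Eq.~\eqref{eq:D0}.
\item The It\^o correction vanishes. Indeed, reflection about $X$ preserves $U_X$ and the law of the noise, and it reverses the sign of $\Theta-X$.
\end{itemize}
Changing time to $s=\ep D_0t$ gives Eq.~(\ref{eq:red}a).

\emph{Equation for the landscape.} With $n=n(j)$, the plasticity equations read
\[
\tau_j\partial_t\gamma_j=-\gamma_j+\lambda_jH(u_n-\theta_n)+\mc O(\ep),
\]
uniformly in $x$. The functions $H(u_n-\theta_n)$ and $I_n(\cdot-X)$ differ on a set of length $\mc O(\ep^{2/5})$, hence by $\mc O(\ep^{1/5})$ in $L^2$. Since $P_n''$ is a finite measure, convolution with $P_n$ is bounded from $L^2$ to $H^2$ and from $L^\infty$ to $W^{2,\infty}$. This gives Eq.~(\ref{eq:red}b).

After time $\zeta$, continue $X$ and the $\Phi_j$ by Eq.~\eqref{eq:red} with no error terms and with $dM=\sqrt2\,dB$, for an independent Brownian motion $B$. This system is well posed, because the $K_j'$ and the $\Phi_j'$ at time $\zeta$ are Lipschitz. The $\Phi_j$ remain bounded, since they are convex combinations of their values at $\zeta$ and translates of $K_j$. The coefficients of $X$ are bounded, so the Cauchy--Schwarz inequality gives
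\[
\E|\Delta(t)-X_{\ep D_0t}|^2\le C\ep^{4/5}+C(1+t)^2\,\mathbb P(\zeta\le t)^{1/2}.
\]
This tends to zero uniformly for $t\le\ep^{-N}$. \qed

\end{document}
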